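\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[tworuled]{algorithm2e}

\newcommand{\tens}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\tY}{\tens{Y}}
\newcommand{\tG}{\tens{G}}
\newcommand{\tH}{\tens{H}}
\newcommand{\tD}{\tens{D}}
\newcommand{\ml}[4]{[\![#1;\,#2,#3,#4]\!]}
\newcommand{\T}{{\sf T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sZ}{\mathscr{Z}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\sM}{\mathscr{M}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ent}{ent}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\begin{document}
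\title{Hyperspectral Super-Resolution\\ with a Sparse Tucker Core: A Sharp\\ Recoverability Threshold for Random Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generic Tucker tensor cannot be recovered from a hyperspectral and a multispectral image once its spectral rank exceeds the number of multispectral bands and its spatial ranks exceed the size of the hyperspectral image. We show that sparsity of the core removes this obstruction, and we find how much sparsity is needed. We assume noiseless data, known separable degradations, generic dictionaries, and a generic core on a Bernoulli support. The spectral rank is fixed, and the two spatial ranks are equal and grow in proportion to the hyperspectral image. With three or more multispectral bands, recoverability has a sharp threshold at an explicit density, although the support and all three dictionaries are unknown. With one band it fails at every density. For known spatial dictionaries we find the threshold for any number of bands.
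\end{abstract}

\section{Introduction}

\emph{Hyperspectral super-resolution} (HSR) asks for a \emph{super-resolution image} (SRI) of a scene, given a multispectral image (MSI) with many pixels and few bands, and a hyperspectral image (HSI) with few pixels and many bands \cite{Yokoya}. The case of a one-band MSI is called pansharpening. The two images contain far fewer numbers than the SRI, so the first question about any model is whether it makes the SRI recoverable.

For matrix models, recovery is guaranteed when, among other conditions, each pixel contains few materials \cite{LiMaWu}. For tensor models, guarantees are known for the canonical polyadic (CP) decomposition \cite{Kanatsoulis} and for block-term decompositions \cite{Ding,DingFu}. These rest on uniqueness of the decomposition of the MSI.

Pr\'evost, Usevich, Comon and Brie \cite{PUCB} showed that the Tucker model can be recoverable even though it is not identifiable. They also found its limit: either the spectral rank is at most the number of MSI bands, or the spatial ranks are at most the dimensions of the HSI. They asked how this range could be enlarged. They also noted that the sparse Tucker method of \cite{Dian} has no recoverability condition.

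Tucker models with a sparse core and learned dictionaries are widely used for HSR \cite{Dian,CSTF,Wang}. To our knowledge, no recoverability theorem for them makes use of the sparsity. For example, \cite[Thm.~3.2]{Wang} concerns a dense core and still bounds the spatial ranks by the dimensions of the HSI. The results of \cite{Shakeri} on Kronecker-structured dictionaries are local, and need many fully observed tensors.

In this paper we address both points raised in \cite{PUCB}. Let the core have size $n\times n\times R$, and let each entry be nonzero independently with probability $\theta$. Let the nonzero entries and the dictionaries be generic. Suppose that the MSI has $k$ bands, with $3\le k<R$, and that the HSI has about $\alpha n\times\beta n$ pixels, with $\alpha,\beta<1$. These ranks lie in the non-recoverable region of \cite{PUCB}, and $n$ may be the full side of the image. We prove that, as $n\to\infty$, the sparsest Tucker representation of the noiseless data gives the true SRI with probability tending to one if
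\begin{equation}\label{eq:intro}
\max\{\EE(s-k)_+,\ \EE s+2-k\}<(R-k)\alpha\beta ,
\end{equation}
where $s$ is binomial with parameters $R$ and $\theta$. Under the reverse strict inequality, this probability tends to zero. The result holds for all separable degradations of full row rank. A positive fraction of the core fibers have more than $k$ nonzero entries, so the MSI does not determine the core even when the dictionaries and the support are given.

The proof adapts the combination of sharp thresholds and the area theorem that was used for erasure codes in \cite{KKMPSU,KCP}; see \cite{PSZ} for recent results on products of random binary codes. Two difficulties are specific to our problem. Each position carries a subspace rather than a bit. Moreover, since the dictionaries are unknown, the ``code'' depends on the ``erasure pattern''.

The main result concerns uniqueness only. We give an efficient algorithm only for known dictionaries, and not up to the threshold. We do not analyze noise, $\ell_1$ relaxations, or the patch grouping of \cite{Dian}. For unknown dictionaries, the case $k=2$ is left open.

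Section~\ref{sec:not} fixes notation, and Section~\ref{sec:dense} recalls the dense model. Section~\ref{sec:sparse} introduces the sparse model. Section~\ref{sec:rec} contains the recoverability theorems, and Section~\ref{sec:ex} evaluates the threshold for two sensors. The rank estimate behind the theorems is proved in the appendices.

\section{Background and notation}\label{sec:not}

\subsection{Basic notation}
Vectors and matrices are bold, and tensors are bold calligraphic. We write $\bullet_p$ for the mode-$p$ product, and
\[
\ml{\tG}{\m U}{\m V}{\m W}=\tG\bullet_1\m U\bullet_2\m V\bullet_3\m W .
\]
The number of nonzero entries of $\tG$ is $\|\tG\|_0$. We put $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. A matrix is \emph{hollow} if its diagonal is zero.

For an $n\times n\times R$ tensor $\tG$, a pair $e=(i,j)$ is a \emph{site}, and the vector $\tG_e=\tG_{ij}$ of length $R$ is its \emph{fiber}. For $\Omega\subset[n]^2\times[R]$, we put $\Omega_e=\{r:(e,r)\in\Omega\}$, and call $e$ \emph{full} if $\Omega_e=[R]$. The space of vectors or tensors supported in a set $S$ is written $\RR^S$. A \emph{perfect matching} is a set of sites with exactly one site in each row and each column. The abbreviation w.h.p.\ means ``with probability tending to one as $n\to\infty$''.

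\subsection{Generic parameters}
Let a matrix depend polynomially on parameters $\omega$. Calling $\omega$ \emph{generic} means treating its entries as indeterminates and working over the field $\FF=\RR(\omega)$. The generic rank is attained for almost every real $\omega$, and no value of $\omega$ gives a larger rank. Thus generic injectivity can be proved by a single \emph{specialization}.

We use the dimension theory of semialgebraic sets \cite{BCR} in two ways. First, for a semialgebraic map on a set of dimension $D$, the points whose preimage has dimension at least $d$ form a semialgebraic set of dimension at most $D-d$. Second, suppose that each point of a $d$-dimensional set imposes conditions of codimension greater than $d$ on $\omega$, all data being semialgebraic. Then for almost every $\omega$ no point has its conditions satisfied. We call this an \emph{incidence count}.

\subsection{Hyperspectral super-resolution and degradation model}
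The SRI is $\tY\in\RR^{I\times J\times K}$. We use the noiseless model of \cite{Kanatsoulis,PUCB}:
\begin{equation}\label{eq:obs}
\tY_M=\tY\bullet_3\m P_M,\qquad \tY_H=\tY\bullet_1\m P_1\bullet_2\m P_2 .
\end{equation}
The matrices $\m P_1\in\RR^{I_H\times I}$, $\m P_2\in\RR^{J_H\times J}$ and $\m P_M\in\RR^{K_M\times K}$ are known and have full row rank. They are otherwise arbitrary. We abbreviate
\[
a=I_H,\qquad b=J_H,\qquad k=K_M .
\]

\section{Data fusion with a dense core}\label{sec:dense}
Let
\begin{equation}\label{eq:model}
\tY=\ml{\tG}{\m U}{\m V}{\m W},\qquad \tG\in\RR^{n\times n\times R},
\end{equation}
where $n\le\min(I,J)$ and $R\le K$, and the \emph{dictionaries} $\m U,\m V,\m W$ have full column rank. Put
\[
\m A=\m P_1\m U,\quad \m B=\m P_2\m V,\quad \m Q=\m P_M\m W,\quad \sN=\ker\m Q .
\]
Given the dictionaries, the data \eqref{eq:obs} are equivalent to
\begin{equation}\label{eq:pi}
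\pi(\tG)=(\tG\bullet_3\m Q,\ \tG\bullet_1\m A\bullet_2\m B).
\end{equation}
By \cite[Sec.~V]{PUCB}, a generic tensor \eqref{eq:model} is recoverable if $R\le k$ or $n\le\min(a,b)$, under mild further inequalities on the ranks. In each of these cases one component of $\pi$ is already injective. In all other cases the tensor is not recoverable.

We study the non-recoverable range $k<R$ and $a,b<n$. If $\m A,\m B,\m Q$ have full row rank, then $\ker\pi$ is the tensor product of $\{\m M:\m A\m M\m B^\T=\m 0\}$ with $\sN$. The number of independent measurements of the core is therefore
\begin{equation}\label{eq:rankpi}
\rank\pi=kn^2+(R-k)ab .
\end{equation}

\section{Data fusion with a sparse core}\label{sec:sparse}

\subsection{Model and recovery problem}
The exact form of sparse coupled Tucker factorization \cite{CSTF} is to minimize $\|\widehat\tG\|_0$ over all cores and dictionaries that reproduce the data. This leads to the following notion.

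\begin{definition}
A \emph{competitor} of \eqref{eq:model} is a tensor $\widehat\tY=\ml{\widehat\tG}{\widehat{\m U}}{\widehat{\m V}}{\widehat{\m W}}$, with factors of the same sizes and $\|\widehat\tG\|_0\le\|\tG\|_0$, that has the same MSI and HSI as $\tY$. The SRI is \emph{recoverable} if every competitor equals $\tY$. It is \emph{recoverable with known spatial dictionaries} if this holds for the competitors with $\widehat{\m U}=\m U$ and $\widehat{\m V}=\m V$.
\end{definition}

A competitor may have any support, and it need not be generic. For the true SRI we use two assumptions.
\begin{itemize}
\item[(A1)] Given the support $\Omega$ of $\tG$, the entries of $\tG$ on $\Omega$ and of $\m U,\m V,\m W$ have a jointly absolutely continuous law.
\item[(A2)] The set $\Omega$ contains each triple independently with probability $\theta\in(0,1)$. The numbers $R,k,\theta$ are fixed, $n\to\infty$, $a/n\to\alpha$ and $b/n\to\beta$, with $\alpha,\beta\in(0,1)$.
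\end{itemize}
Under (A1), the law of $(\tG,\m A,\m B,\m Q)$ is also absolutely continuous, because the degradation matrices have full row rank.

Let $S\subset[R]$ contain each element independently with probability $\theta$, and put
\[
\sigma=\alpha\beta,\qquad \kappa=(R-k)\sigma,\qquad \varphi(\theta)=\EE(|S|-k)_+ .
\]
For $k<R$, the function $\varphi$ increases strictly from $0$ to $R-k$. We define $\theta_0$ and $\theta^*$ by
\begin{equation}\label{eq:theta}
\varphi(\theta_0)=\kappa,\qquad
\theta^*=\min\Big\{\theta_0,\ \frac{k-2+\kappa}{R}\Big\}.
\end{equation}
Condition \eqref{eq:intro} says that $\theta<\theta^*$.

\subsection{An algorithm for known dictionaries}
When all dictionaries are known, fibers with fewer than $k$ nonzero entries can be read from the MSI. The other fibers can then be sought in the HSI. This gives Algorithm~\ref{alg}, which uses polynomially many arithmetic operations for fixed $R$. It is analyzed in Proposition~\ref{prop:known}.

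\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$\tY_M,\tY_H,\m P_1,\m P_2,\m P_M,\m U,\m V,\m W$}
\Output{$\widehat\tY=\ml{\widehat\tG}{\m U}{\m V}{\m W}$}
1. $\tens M\leftarrow\tY_M\bullet_1\m U^\dagger\bullet_2\m V^\dagger$.\\
2. For each site $e$, search the supports of size $k-1$ for a solution of $\m Q\m g=\tens M_e$. If there is one, set $\widehat\tG_e\leftarrow\m g$.\\
3. Solve the linear system $\ml{\widehat\tG}{\m A}{\m B}{\m W}=\tY_H$ for the remaining fibers.
\caption{Fusion with known dictionaries}\label{alg}
\end{algorithm}

\section{Recoverability of the sparse Tucker model}\label{sec:rec}

\subsection{Exact recovery conditions for a fixed support}
In the coordinates of the core, a first-order change of the spatial dictionaries and of the nonzero entries produces the tensor
\begin{equation}\label{eq:H}
\tH=\tG\bullet_1\m X+\tG\bullet_2\m Z+\tD ,
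\end{equation}
where $\m X,\m Z$ are $n\times n$ and $\tD$ is supported in $\Omega$. The diagonals of $\m X$ and $\m Z$ can be absorbed into $\tD$. We therefore define the linear maps
\[
\Psi(\m X,\m Z,\tD)=\pi(\tH)\ \ (\m X,\m Z\text{ hollow}),\qquad \Psi_0(\tD)=\pi(\tD).
\]
The first theorem derives global uniqueness from injectivity of $\Psi$ for a slightly smaller HSI. It is analogous to the fact that rigidity in dimension $d+1$ implies global rigidity in dimension $d$ \cite{Jordan}.

\begin{theorem}\label{thm:det}
Fix $\Omega$ and assume (A1). Let $1\le k<R$, $q=R^2+1$ and $q<a,b<n$.
\begin{enumerate}
\item Suppose that the full sites contain a perfect matching, and that $\Psi$ is generically injective when $\m A$ and $\m B$ have only $a-q$ and $b-q$ rows. Then $\tY$ is recoverable with probability one. With $\Psi_0$ in place of $\Psi$, the same holds for known spatial dictionaries.
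\item Suppose that generically some nonzero tensor \eqref{eq:H} lies in $\ker\pi$. Then $\tY$ has infinitely many competitors with probability one.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Phi(\tG',\m U',\m V')=\ml{\tG'}{\m U'}{\m V'}{\m I}$ for $\tG'\in\RR^\Omega$. The image of the differential of $\Phi$ at $(\tG,\m I,\m I)$ consists of the tensors \eqref{eq:H}. For invertible $\m U',\m V'$, the differential of $\pi\circ\Phi$ at $(\tG',\m U',\m V')$ has the same rank as $\Psi$ with parameters $(\tG',\m A\m U',\m B\m V',\m Q)$.

\emph{Proof of 2)} Almost surely this rank is constant near $(\tG,\m I,\m I)$. The level set of $\pi\circ\Phi$ through that point is then locally a manifold. By hypothesis it has a tangent vector on which the differential of $\Phi$ is nonzero. So $\Phi$ takes infinitely many values on it, and each value gives a different competitor.

\emph{Proof of 1)} Specializing $\tG$ to the matching shows that, almost surely, the first two unfoldings of $\tY_M$ have rank $n$. Keeping only $R$ independent fibers of the matching shows that the third unfolding of $\tY_H$ has rank $R$. As in \cite{PUCB}, the dictionaries of a competitor then have the same column spaces as the true ones. Hence a competitor has the form $\ml{\tens T}{\m U}{\m V}{\m W}$, where $\pi(\tens T)=\pi(\tG)$ and $\tens T$ lies in
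\[
\sM=\{\ml{\widehat\tG}{\m U'}{\m V'}{\m W'}:\ \|\widehat\tG\|_0\le|\Omega|\}.
\]
Here $\m U',\m V',\m W'$ range over the invertible matrices. The columns of $\m U'$ and $\m V'$ can be normalized, so
\[
\dim\sM\le D+R^2,\qquad D=|\Omega|+2n(n-1).
\]

Let $\pi_0$ be the map \eqref{eq:pi} for the submatrices $\m A_0,\m B_0$ formed by the first $a-q$ and $b-q$ rows. We claim that
\[
\mathscr F=\{\tens T\in\sM:\pi_0(\tens T)=\pi_0(\tG)\}
\]
almost surely has dimension at most $R^2$. Fix $\m Q$ outside a null set. Fix full row rank matrices $\bar{\m A},\bar{\m B}$ of the same sizes as $\m A_0,\m B_0$, and let $\bar\pi$ be the corresponding map. The points whose preimage in $\sM$ under $\bar\pi$ has dimension above $R^2$ form a set of dimension less than $D$. By hypothesis, $\bar\pi\circ\Phi$ has rank $D$ almost everywhere. So $\bar\pi(\Phi(\tG,\m U',\m V'))$ avoids that set for almost all $(\tG,\m U',\m V')$. The map $\tens T\mapsto\ml{\tens T}{\m U'}{\m V'}{\m I}$ preserves $\sM$. It identifies the set $\mathscr F$ for $(\m A_0,\m B_0)=(\bar{\m A}\m U',\bar{\m B}\m V')$ with the preimage of that point. Since $(\m U',\m V')\mapsto(\m A_0,\m B_0)$ is linear and onto, the claim follows.

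Let $\m x_l^\T$ and $\m y_l^\T$, $l\in[q]$, be the remaining rows of $\m A$ and $\m B$. A competitor must satisfy
\[
(\tens T-\tG)\bullet_1\m x_l^\T\bullet_2\m y_l^\T=\m 0,\qquad l\in[q].
\]
For each $\tens T\in\mathscr F\setminus\{\tG\}$, these conditions on the rows have codimension at least $q>R^2$. An incidence count excludes all such $\tens T$ almost surely.

For known spatial dictionaries, take $\m U'=\m V'=\m I$ and $D=|\Omega|$. The claim on $\mathscr F$ holds because $\pi_0$ is injective on $\RR^\Omega$, and the rest is unchanged.
\end{proof}

\subsection{The threshold for random supports}
The main work is the following rank estimate, which is proved in Appendices~\ref{app:A} and~\ref{app:B}.

\begin{proposition}\label{prop:inj}
Assume (A2).
\begin{enumerate}
\item If $3\le k<R$ and $\theta<\theta^*$, then w.h.p.\ $\Psi$ is generically injective.
\item If $0\le k<R$ and $\theta<\theta_0$, then w.h.p.\ $\Psi_0$ is generically injective.
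\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:main}
Assume (A1), (A2) and $3\le k<R$, and let $\theta^*$ be given by \eqref{eq:theta}.
\begin{enumerate}
\item If $\theta<\theta^*$, then w.h.p.\ $\tY$ is recoverable.
\item If $\theta>\theta^*$, then w.h.p.\ $\tY$ has infinitely many competitors. If $\theta>\theta_0$, this holds even with all dictionaries and the support known, and the competitors are unbounded.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of 2)} Suppose first that $\theta>\theta_0$. The tensors $\tD\in\RR^\Omega$ with all fibers in $\sN$ form a space of dimension at least
\[
\sum_e(|\Omega_e|-k)_+=(\varphi(\theta)+o(1))n^2\quad\text{w.h.p.}
\]
The second component of $\pi$ maps it into a space of dimension $(R-k)ab=(\kappa+o(1))n^2$. So some nonzero $\tD\in\RR^\Omega$ lies in $\ker\pi$, and every core $\tG+\tau\tD$ gives a competitor.

Otherwise $\theta R+2>k+\kappa$. Choose $\theta'\le\theta$ with $k+\kappa<\theta'R+2<R$. Apply Lemma~\ref{lem:transfer} at density $\theta'$, with $\m Q$ replaced by $\m I_R$. It shows that w.h.p.\ the tensors \eqref{eq:H} generically form a space of dimension at least $(\theta'R+2-o(1))n^2$. This exceeds \eqref{eq:rankpi}, so Theorem~\ref{thm:det}, part~2, applies.

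\emph{Proof of 1)} The full sites form a random bipartite graph of constant density, so w.h.p.\ they contain a perfect matching. Replacing $(a,b)$ by $(a-q,b-q)$ does not change $\alpha$ or $\beta$. Hence Proposition~\ref{prop:inj} gives the remaining hypothesis of Theorem~\ref{thm:det}, part~1.
\end{proof}

The two terms in \eqref{eq:intro} have a simple meaning. The HSI adds about $\kappa n^2$ measurements to those of the MSI. They must cover the excess of the fibers that have more than $k$ nonzero entries. The two images together must also cover all $(\theta R+2)n^2$ parameters. Theorem~\ref{thm:main} says that there is no third obstruction.

\subsection{Known dictionaries and pansharpening}

\begin{proposition}\label{prop:known}
Assume (A1), (A2) and $1\le k<R$.
\begin{enumerate}
\item With known spatial dictionaries, $\tY$ is w.h.p.\ recoverable if $\theta<\theta_0$, and w.h.p.\ not recoverable if $\theta>\theta_0$.
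\item If $\PP(|S|\ge k)<\sigma$, then Algorithm~\ref{alg} returns $\tY$ w.h.p.
\item If $k=1$ and the dictionaries are unknown, then for every $\theta$ the SRI is w.h.p.\ not recoverable.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Proof of 1)} Repeat the proof of Theorem~\ref{thm:main} with $\Psi_0$, using only the first case of its part~2.

\emph{Proof of 2)} Almost surely any $k$ columns of $\m Q$ are independent. Then, almost surely, $\m Q\tG_e$ lies in the span of a given set of $k-1$ columns only if that set contains $\Omega_e$. So step~2 finds exactly the fibers with $|\Omega_e|<k$, and finds them correctly. The other sites form a Bernoulli set of density $\PP(|S|\ge k)$. Apply Proposition~\ref{prop:inj}, part~2, to this set with $R=1$ and $k=0$, for which $\theta_0=\sigma$. It shows that step~3 determines each slice of the core.

\emph{Proof of 3)} Take $\tD=\m 0$ and $\m A\m X=\m 0$, $\m B\m Z=\m 0$ in \eqref{eq:H}. Such pairs $(\m X,\m Z)$ form a space of dimension $n(2n-a-b)$. The second component of $\pi(\tH)$ is zero. The first is a matrix $\m M$ with $\m A\m M\m B^\T=\m 0$, so it lies in a space of dimension $n^2-ab$. Thus $\pi(\tH)=\m 0$ on a subspace of dimension at least $(n-a)(n-b)$.

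Now specialize $\tG$ to a perfect matching with pairwise non-proportional fibers. Then $\tH=\m 0$ forces $\m X$ and $\m Z$ to be diagonal. So generically $\tH$ vanishes on a space of dimension at most $2n$. Theorem~\ref{thm:det}, part~2, applies for large $n$.
\end{proof}

\section{Examples}\label{sec:ex}
We evaluate the asymptotic threshold for $n=I=J$ and downsampling ratio $4$, so that $\sigma=1/16$. The values of $k$ and $R$ in Table~\ref{tab} are the numbers of bands and materials used in \cite{PUCB} for Indian Pines and Pavia University. No simulations are involved.

At $\theta=(k-2+\kappa)/R$, the Cauchy--Schwarz inequality gives
\[
2\varphi(\theta)\le\sqrt{R\theta(1-\theta)+(2-\kappa)^2}+\kappa-2 .
\]
So the second term in \eqref{eq:theta} is the minimum whenever $R\theta(1-\theta)\le8\kappa$. This holds in both rows of the table.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c|c}
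MSI sensor & $k$ & $R$ & $\theta^*$ & parameters at $\theta^*$\\ \hline
LANDSAT & 6 & 16 & $37/128\approx0.29$ & $6.625\,n^2$\\
QuickBird & 4 & 9 & $37/144\approx0.26$ & $4.3125\,n^2$
\end{tabular}
\vspace{0.4em}
\caption{Thresholds at full spatial rank}\label{tab}
\end{table}

With these spectral ranks, a dense core is recoverable only for spatial ranks up to a quarter of the image side. A sparse core is recoverable at full spatial rank with a quarter of its entries nonzero. At the threshold, the number of parameters exceeds the number of entries of the MSI, and equals \eqref{eq:rankpi} to leading order.

\section{Conclusion}
Under (A1) and (A2), a sparse core makes the coupled Tucker model recoverable in the range where a dense core is not. With at least three MSI bands, the threshold is \eqref{eq:theta}, and unknown dictionaries cost exactly their number of parameters. In pansharpening they destroy recoverability. Open cases include $k=2$, unequal spatial ranks, overcomplete dictionaries and structured supports. We also do not know whether the threshold can be reached efficiently, or stably in noise.

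\appendices

\section{The kernel of $\Psi$ is small}\label{app:A}
In both appendices we specialize $\m Q$ to a fixed real matrix in which any $k$ columns are independent. The matrices $\m A,\m B$ are generic. In this appendix we also allow $k=R$, and then put $\theta^*=1-2/R$.

We use Talagrand's inequality \cite{Talagrand} in the following form. Let $\mu(\theta)$ be the probability of an increasing event of independent Bernoulli$(\theta)$ bits. Let $\delta$ be the largest probability that a bit is pivotal. Then
\[
\mu'\ge c_0\,\mu(1-\mu)\log\frac1{2\delta}
\]
for an absolute constant $c_0>0$. Also, $\mu'$ is the sum of the pivotal probabilities. Suppose that the event is invariant under a group of permutations of the bits whose orbits have size at least $T$. Then $\delta\le\mu'/T$, so either $\mu'\ge\sqrt T$ or $\mu'\ge c_0\mu(1-\mu)\log(\sqrt T/2)$. Hence, as $T\to\infty$, the event has a \emph{sharp threshold}: $\mu(1-\mu)=o(1)$ outside an interval of length $o(1)$.

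\begin{lemma}\label{lem:avg}
Let $S\subset[R]$ be any random set whose law is invariant under permutations. For a subspace $\sZ\subset\RR^R$ of dimension $z$,
\[
\EE\dim(\sZ\cap\RR^S)\le z\,\EE|S|/R .
\]
If $k<R$ and $\sZ\subset\sN$, then
\[
\EE\dim(\sZ\cap\RR^S)\le z\,\EE(|S|-k)_+/(R-k).
\]
\end{lemma}
\begin{proof}
The first bound is the case $k=0$ of the second. Let $r(l)$ be the mean rank on $\sZ$ of a uniformly chosen set of $l$ coordinate functionals. By submodularity, $r$ is concave. Any $R-k$ coordinates determine a vector of $\sN$, so $r(R-k)=z$. Thus $r(l)\ge z\min(1,l/(R-k))$. Given $|S|$, the mean of $\dim(\sZ\cap\RR^S)$ is $z-r(R-|S|)$.
\end{proof}

We first treat a core that does not depend on $\Omega$. The map $\Psi$ is defined by the same formula.

\begin{lemma}\label{lem:block}
Assume (A2), $2\le k\le R$ and $\theta<\theta^*$. Let $t$ divide $n$, with $t\to\infty$ and $t=o(n)$. Let $\tG$ be generic on the $n/t$ diagonal blocks of size $t\times t\times R$, and zero elsewhere. Then $\EE\dim\ker\Psi=o(n^2)$. If $0\le k<R$ and $\theta<\theta_0$, then $\EE\dim\ker\Psi_0=o(n^2)$.
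\end{lemma}

\begin{proof}
Let $\omega$ list the indeterminates in $\tG,\m A,\m B$, and put
\[
\sL=\ker\pi+\{\tG\bullet_1\m X+\tG\bullet_2\m Z:\ \m X,\m Z\in\FF^{n\times n}\}.
\]
For $\Psi_0$, put $\sL=\ker\pi$ instead. The rank of the map in question is at least
\begin{equation}\label{eq:rankL}
\dim(\sL+\FF^\Omega)-\dim\ker\pi-2n .
\end{equation}
The kernel grows with $\Omega$. So it suffices to prove the claim at some density $\theta_1>\theta$, along a subsequence of any given subsequence.

\emph{Step 1: an area identity.} For any subspace $\sL'$ of tensors, let $\sE_e(\sL')\subset\FF^R$ be the set of fibers at $e$ of those elements of $\sL'$ whose other fibers are supported in $\Omega$. This subspace increases with $\sL'$ and with $\Omega$, and it does not depend on $\Omega_e$. For a variable density $\vartheta$ and $\sZ\subset\FF^R$, put
\[
f_{\sL'}(\vartheta)=\frac{\EE\dim(\sL'+\FF^\Omega)}{n^2},\quad
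g_{\sZ}(\vartheta)=\EE\dim(\sZ+\FF^S).
\]
Adding the fiber $\Omega_e$ to the rest of $\Omega$ raises $\dim(\sL'+\FF^\Omega)$ by $\dim(\sE_e+\FF^{\Omega_e})-\dim\sE_e$, where $\sE_e=\sE_e(\sL')$. Differentiating one site at a time gives
\begin{equation}\label{eq:area}
f'_{\sL'}(\vartheta)=\EE\,g'_{\sE_e(\sL')}(\vartheta),
\end{equation}
where $e$ is a uniformly random site. Note that $0\le g'_{\sZ}\le R$.

If $\sZ\subsetneq\sZ'$, then $\dim(\sZ'+\FF^S)-\dim(\sZ+\FF^S)$ is nonincreasing in $S$. It is positive at $S=\emptyset$ and zero at $S=[R]$. Hence $g'_{\sZ}-g'_{\sZ'}\ge w(\vartheta):=\min(\vartheta,1-\vartheta)^R$. Every $f$ equals $R$ at $\vartheta=1$. So for $\sL'\subset\sL''$,
\begin{multline}\label{eq:stab}
\int_{\theta_1}^1 w(\vartheta)\,\PP\big(\sE_e(\sL')\ne\sE_e(\sL'')\big)\,d\vartheta\\
\le f_{\sL''}(\theta_1)-f_{\sL'}(\theta_1).
\end{multline}

\emph{Step 2: $\sE_e$ hardly depends on $\Omega$.} Write $\sE_e=\sE_e(\sL)$. Call $e$ \emph{ordinary} if it lies outside the diagonal blocks; all but $o(n^2)$ sites are ordinary. Permuting rows within a block, columns within a block, or whole blocks amounts to permuting the indeterminates. These permutations act transitively on the ordinary sites. Those that fix an ordinary site $e$ have orbits of size at least $t-1$ on the other sites.

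Each event $\{\dim\sE_e\ge z\}$, $z\in[R]$, therefore has a sharp threshold. Pass to a subsequence along which these $R$ thresholds converge. Choose an interval $[\theta_1,\theta_2]\subset(\theta,\theta^*)$ that avoids their limits; for $\Psi_0$, use $\theta_0$ in place of $\theta^*$. Then $\dim\sE_e$ takes a single value w.h.p., uniformly on this interval.

Let $\Omega,\Omega'$ be independent, of density $\theta_1$. Fix an integer $L\ge1/(\theta_2-\theta_1)$, and give each triple an independent uniform label in $[L]$. Let $\Omega^{l}$ agree with $\Omega'$ on labels at most $l$, and with $\Omega$ elsewhere. Each $\Omega^l$ and each $\Omega^l\cup\Omega^{l+1}$ is a Bernoulli set with density in $[\theta_1,\theta_2]$. Nested subspaces of equal dimension coincide. So w.h.p.\ all these sets, including $\Omega^0=\Omega$ and $\Omega^L=\Omega'$, give the same $\sE_e$. By independence, there is a nonrandom $\sZ_e\subset\FF^R$ with $\sE_e=\sZ_e$ w.h.p. By monotonicity, this holds uniformly on $[\theta_1,\theta_2]$.

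\emph{Step 3: $\sZ_e$ does not depend on $\omega$ or $e$.} Form $\widetilde\omega$ by adding a rank-one matrix, built from new indeterminates, to $\m A$, to $\m B$, and to each slice of each block of $\tG$. Extend $\FF$ by these indeterminates. The substitution $\omega\mapsto\widetilde\omega$ is a field automorphism; let $\widetilde\sL$ be the image of $\sL$.

The substitution changes $\pi$ by a map of rank at most $2Rn$. It changes $(\m X,\m Z)\mapsto\tG\bullet_1\m X+\tG\bullet_2\m Z$ by a map of rank at most $2Rn^2/t$. So $\sL$ and $\widetilde\sL$ have codimension $o(n^2)$ in their sum. Apply \eqref{eq:stab} to both inclusions. For large $n$, there are an ordinary $e$ and a support for which
\[
\sZ_e(\omega)=\sE_e(\sL)=\sE_e(\sL+\widetilde\sL)=\sE_e(\widetilde\sL)=\sZ_e(\widetilde\omega).
\]
The entries of the reduced echelon basis of $\sZ_e$ are thus rational functions that are invariant under our rank-one additions. A shift of a single indeterminate is such an addition, so the entries are real constants. The spaces $\sZ_e$ at different ordinary sites differ by permutations of the indeterminates. Hence they all equal one subspace $\sZ$ defined over $\RR$, which may depend on $n$.

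\emph{Step 4: a formula for the rank.} Let $\sL^*$ be the sum of $\sL$ and the space of tensors with all fibers in $\sZ$. If $\sE_e=\sZ$, then $\sL+\FF^\Omega$ already contains the copy of $\sZ$ at $e$. So $f_{\sL^*}(\theta_1)=f_{\sL}(\theta_1)+o(1)$. By \eqref{eq:stab}, at some density in $[\theta_1,\theta_2]$ we have $\sE_e(\sL^*)=\sZ$ w.h.p. This space always contains $\sZ$ and increases with $\Omega$. So the equality holds w.h.p.\ uniformly for $\vartheta\le\theta_1$. Integrating \eqref{eq:area} for $\sL^*$ gives
\begin{equation}\label{eq:formula}
f_{\sL}(\theta_1)=\frac{\dim\sL^*}{n^2}+\theta_1R-\gamma+o(1),
\end{equation}
where $\gamma=\EE\dim(\sZ\cap\RR^S)$ at density $\theta_1$.

\emph{Step 5: evaluation.} Put $z=\dim\sZ$, $x=\dim\m Q\sZ$, and $y=z-x=\dim(\sZ\cap\sN)\le R-k$. Lemma~\ref{lem:avg}, applied to $\sZ$ and to $\sZ\cap\sN$, gives
\[
\gamma\le\theta_1z,\qquad \gamma\le x+\sigma y .
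\]
The number $\dim\sL^*-\dim\ker\pi$ is the rank of $(\m X,\m Z,\tD)\mapsto\pi(\tH)$ when the fibers of $\tD$ range over $\sZ$. By Step~3 we may bound it by specializing $\omega$. Let $\m A,\m B$ be coordinate projections. Let $\tG$ have fibers $\m g_i$ in general position at the sites $(i,i)$, and be zero elsewhere. Then
\[
\tH_{ij}=X_{ij}\m g_j+Z_{ji}\m g_i+\tD_{ij},
\]
so different sites involve different unknowns. The map $\pi$ records the whole fiber at $ab$ sites, and its image under $\m Q$ at the others. The rank is therefore at least $(\lambda-o(1))n^2$, where
\[
\lambda=(1-\sigma)\min(k,x+2)+\sigma\min(R,z+2).
\]

If $x\le k-2$, then $\lambda=2+x+\sigma y\ge2+\gamma$. Otherwise $\lambda=(1-\sigma)k+\sigma\min(R,z+2)$. This expression is concave in $z$. It is at least $2$ at $z=0$, and it equals $k+\kappa\ge2+\theta_1R$ at $z=R$. So again $\lambda\ge2+\theta_1z\ge2+\gamma$.

By \eqref{eq:rankL} and \eqref{eq:formula}, $\EE\rank\Psi\ge(\theta_1R+2-o(1))n^2$, which proves the claim. For $\Psi_0$, the same specialization gives $\lambda=x+\sigma y\ge\gamma$, and so $\EE\rank\Psi_0\ge(\theta_1R-o(1))n^2$.
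\end{proof}

We now place the core inside the support. Let $\xi_{er}$ be independent and uniform on $[0,1]$, and put $\Omega(\vartheta)=\{(e,r):\xi_{er}\le\vartheta\}$. For fixed $0<\varepsilon<\theta$, put
\begin{gather*}
F_1=\{e:\xi_{e1}\le\varepsilon\},\qquad F_2=\{e:\max_r\xi_{er}\le\varepsilon\},\\
\Omega^\circ=(F_1\times\{1\})\cup(F_2\times[R]).
\end{gather*}
Then $F_2\subset F_1$ and $\Omega^\circ\subset\Omega(\theta)$. A core that is generic on $\Omega^\circ$ is thus a specialization of one that is generic on $\Omega(\theta)$.

\begin{lemma}\label{lem:transfer}
Assume (A2), $2\le k\le R$ and $\theta<\theta^*$. If $\Omega=\Omega(\theta)$ and $\tG$ is generic on $\Omega^\circ$, then $\EE\dim\ker\Psi=o(n^2)$.
\end{lemma}
\begin{proof}
For $t\ge1/\varepsilon$, let $F_3=\{e:\max_r\xi_{er}\le1/t\}\subset F_2$. Any $\lceil n/t\rceil$ rows and columns contain $\lfloor n/t^2\rfloor^2$ disjoint $t\times t$ squares of sites. For fixed $t$, a union bound over at most $4^n$ choices shows that w.h.p.\ every such choice has a square inside $F_3$. This remains true if $t\to\infty$ slowly enough. A greedy procedure that depends only on $F_3$ then finds squares in $F_3$, with disjoint rows and disjoint columns, that cover $n'=n-o(n)$ rows and columns.

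Specialize $\tG$ to zero outside these squares, and restrict $\m X,\m Z,\tD$ to the covered indices. This does not increase the rank of $\Psi$. Given $F_3$, the sets $\Omega_e$ are independent. For $e\notin F_3$, the law of $\Omega_e$ is within total variation distance $t^{-R}$ of the law of $S$. So, by changing $o(n^2)$ fibers in expectation, we can replace $\Omega$ by a Bernoulli set independent of $F_3$. Each changed fiber alters the rank by at most $R$. Lemma~\ref{lem:block}, applied with $n'$, now gives $\EE\rank\Psi\ge(\theta R+2-o(1))n^2$.
\end{proof}

\section{The kernel of $\Psi$ is zero}\label{app:B}
We use Lemma~\ref{lem:transfer} to confine kernel elements to $\Omega^\circ$ and a small set of further sites. We then show that they vanish, first on the rows and columns that contain few of these sites, and then on the others.

Let $3\le k<R$, $\theta<\theta^*$ and $\Omega=\Omega(\theta)$. A matrix or a set of sites is \emph{$\zeta$-sparse} if each row and each column has at most $\zeta n$ nonzero entries or sites. Let $\ent$ denote binary entropy in nats. Put $c=\min(\alpha,\beta)/3$ and $m=\lceil cn\rceil$. Fix a set $I_c$ of $m$ rows and a set $J_c$ of $m$ columns. Choose $\varepsilon<\min(\theta,c^2/25)$ so small that $\zeta=3\varepsilon^2$ satisfies $24\ent(\zeta)\le c\varepsilon$. Put $p=\varepsilon^R$, and choose
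\[
0<\eta<\min\{cp/(8R),\ \min(\alpha,\beta)-\sigma\}.
\]
Since $R\ge4$, we have $4\eta+4p\le\varepsilon^2$.

Let $\m\Gamma$ be the indicator matrix of $F_1$. Chernoff bounds, union bounds and Hall's theorem give the following w.h.p.
\begin{itemize}
\item[(F1)] The set $F_1$ is $2\varepsilon$-sparse. Any two rows, or two columns, of $\m\Gamma$ share at most $2\varepsilon^2n$ ones.
\item[(F2)] The set $F_2$ is $2p$-sparse and contains a perfect matching. It has at least $cpn/2$ sites in each $\{i\}\times J_c$ and in each $I_c\times\{j\}$. It meets every product set with sides at least $pn$ and $n/(4R)$.
\end{itemize}

\begin{lemma}\label{lem:syl}
W.h.p.\ the following holds for every $(I',J')$ obtained from $([n],[n])$ or $(I_c,J_c)$ by deleting at most $\zeta n$ indices from each set. Let $\m X,\m Z$ be real, hollow and $\zeta$-sparse, with rows indexed by $I'$ and $J'$ and columns indexed by $[n]$. If $\m X\m\Gamma+\m\Gamma\m Z^\T$ vanishes on $(I'\times J')\setminus F_1$ outside a $\zeta$-sparse set, then $\m X$ and $\m Z$ are zero.
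\end{lemma}
\begin{proof}
For fixed supports the equations have integer coefficients. A nonzero solution thus gives a primitive integer solution, and hence a nonzero solution modulo $2$. We work modulo $2$ and use a union bound. There are at most $\Xi=\exp(n\ent(\zeta))$ binary vectors of weight at most $\zeta n$.

Take a largest nonsingular submatrix $\m X_{T,T'}$ with $T\cap T'=\emptyset$. It is nonempty unless $\m X=\m 0$. For distinct $i,l\notin T\cup T'$, maximality gives
\[
X_{il}=\m X_{i,T'}\,\m X_{T,T'}^{-1}\,\m X_{T,l}.
\]
So $\m X$ is determined by its rows and columns with indices in $T\cup T'$. The same applies to $\m Z$. Let $\rho\ge1$ be the larger of the two sizes. For given $\rho,I',J'$, there are at most $(n+1)^{4\rho}\Xi^{8\rho}$ pairs $(\m X,\m Z)$.

Fix such a pair, and suppose by symmetry that $|T|=\rho$. Fix the exceptional sites in the rows $T$, in one of at most $\Xi^\rho$ ways. Condition on the rows of $\m\Gamma$ outside $T'$. This fixes both $F_1$ and $\m\Gamma\m Z^\T$ in the rows $T$. By (F1), we may assume that each of these rows of $\m\Gamma$ has at most $2\varepsilon n$ ones. At least $\rho(c-2\zeta-2\varepsilon)n\ge\rho cn/2$ equations remain in the rows $T$. They are affine equations in the unexposed bits, and they are linearly independent because $\m X_{T,T'}$ is nonsingular.

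An affine system of rank $r$ determines $r$ bits from the others. It therefore holds with probability at most $(1-\varepsilon)^r$; this is Odlyzko's argument \cite{Odlyzko}. There are at most $2\Xi^2$ choices of $(I',J')$. The total probability is at most
\[
\sum_{\rho\ge1}2\big((n+1)^4\,\Xi^{11}\exp(-c\varepsilon n/2)\big)^\rho=o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sparse}
For almost all $\m A,\m B\in\RR^{m\times n}$, no nonzero $3\varepsilon$-sparse matrix $\m M$ satisfies $\m A\m M\m B^\T=\m 0$.
\end{lemma}
\begin{proof}
A matrix of rank $\rho$ is determined by $\rho$ suitable rows and $\rho$ suitable columns. So the $3\varepsilon$-sparse matrices of rank $\rho$ form a set of dimension at most $6\varepsilon\rho n$. Fix one, and put $\rho'=\min(\rho,m)\ge c\rho$. The condition $\rank(\m M\m B^\T)\le\rho'/2$ has codimension at least $\rho m/4$. When it fails, the equation imposes at least $m\rho'/2$ conditions on $\m A$. The codimension is thus at least $c^2\rho n/4>6\varepsilon\rho n$, and an incidence count applies.
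\end{proof}

Relabel the columns so that the matching in (F2) is the diagonal, carrying $J_c$ along. This preserves (F1), (F2) and the conclusion of Lemma~\ref{lem:syl}. From now on, $\Lambda\subset[n]$ is a set whose complement $\Lambda^c$ has at most $\eta n$ elements. The matrices $\m A',\m B'$ are generic, with $a-|\Lambda^c|$ and $b-|\Lambda^c|$ rows and with columns indexed by $\Lambda$. The core $\tG$ is generic on $\Omega^\circ$.

\begin{lemma}\label{lem:light}
Assume (F1), (F2) and the conclusion of Lemma~\ref{lem:syl}. Let $E\subset\Lambda^2$ be $\eta$-sparse. Let $\m X,\m Z$ be hollow, and let $\tD_e$ be supported in $\Omega^\circ_e$ for all $e\in\Lambda^2\setminus E$. Suppose that the restriction $\tH'$ of \eqref{eq:H} to $\Lambda^2$ satisfies
\[
\tH'\bullet_3\m Q=\m 0,\qquad \tH'\bullet_1\m A'\bullet_2\m B'=\m 0 .
\]
Then the rows $\Lambda$ of $\m X$ and $\m Z$ are zero, and $\tD$ vanishes on $\Lambda^2$.
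\end{lemma}
\begin{proof}
The unknowns in the conclusion are the only ones that occur in $\tH'$. So this is an injectivity statement, and we may specialize.

Assign to each $l\in\Lambda^c$ two sites of $F_2$ in $\{l\}\times(J_c\cap\Lambda)$, so that the $2|\Lambda^c|$ columns used are distinct. Call this set of columns $J_s$. Likewise assign two sites of $F_2$ in $(I_c\cap\Lambda)\times\{l\}$, using a set $I_s$ of distinct rows. A greedy choice works, because $3\eta<cp/2$. Let $\m C$ be the indicator matrix of all the assigned sites.

Let $\m u_r$ be the unit vectors of $\RR^R$, and take $\m 0\ne\m v\in\sN$. Since $k\ge3$, the vectors $\m Q\m u_1,\m Q\m u_2,\m Q\m u_3$ are independent. Hence so are $\m u_1,\m u_2,\m u_3,\m v$. Let $\m M_2,\m M_3$ be diagonal, with $i$th entries $1$ and $i$ for $i\in\Lambda$, and zero otherwise. Specialize
\[
\tG=\m M_2\otimes\m u_2+\m M_3\otimes\m u_3+\m C\otimes(\m u_1+\m v)+\tau\m\Gamma\otimes\m u_1,
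\]
where $\tau\ne0$ is chosen below. This core is supported in $\Omega^\circ$. Let the rows of $\m A'$ include the coordinate functionals of $I_c\cap\Lambda$, and $m$ further rows as in Lemma~\ref{lem:sparse}. Choose $\m B'$ in the same way. There is room, since both matrices have at least $2m$ rows.

Write $\m M^\sharp=\m X\m M+\m M\m Z^\T$, and put $\bar E=E\cup F_2$. For $e\in\Lambda^2\setminus\bar E$, the fiber $\tD_e$ is a multiple of $\m u_1$, and it is zero unless $e\in F_1$. The equation $\m Q\tH_e=\m 0$ gives
\begin{align}
X_{ij}+Z_{ji}=jX_{ij}+iZ_{ji}&=0&&\text{on }\Lambda^2\setminus\bar E,\label{eq:a}\\
\m C^\sharp+\tau\m\Gamma^\sharp&=\m 0&&\text{on }\Lambda^2\setminus(\bar E\cup F_1).\label{eq:b}
\end{align}
Consider the rectangles
\[
\Pi_1=(\Lambda\setminus I_s)\times(\Lambda\setminus J_s),\quad \Pi_2=(I_c\cap\Lambda)\times(J_c\cap\Lambda).
\]
On $\Pi_1$, the matrix $\m C^\sharp$ vanishes identically. On $\Pi_2$, the choice of $\m A',\m B'$ gives $\tH_e=\m 0$, and the coefficient of $\m v$ shows that $\m C^\sharp$ vanishes outside $\bar E$. Hence
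\begin{equation}\label{eq:c}
\m\Gamma^\sharp=\m 0\quad\text{on }(\Pi_1\cup\Pi_2)\setminus(\bar E\cup F_1).
\end{equation}

We claim that, for some $\tau\ne0$, the system \eqref{eq:a}--\eqref{eq:c} forces the rows $\Lambda$ of $\m X$ and $\m Z$ to vanish. Its coefficients are polynomial in $\tau$, so it suffices to check this at $\tau=0$.

By \eqref{eq:a} and hollowness, $X_{ij}=Z_{ji}=0$ on $\Lambda^2\setminus\bar E$. Let $l\in\Lambda^c$ have assigned sites $(l,j_1)$ and $(l,j_2)$. For $i\in\Lambda\setminus I_s$ we have $C^\sharp_{ij_1}=C^\sharp_{ij_2}=X_{il}$. So \eqref{eq:b} gives $X_{il}=0$, unless both $(i,j_1)$ and $(i,j_2)$ lie in $\bar E\cup F_1$. Within the rows $\Lambda$, column $l$ of $\m X$ thus has at most
\[
2\eta n+2(\eta+2p)n+2\varepsilon^2n\le\zeta n
\]
nonzero entries. Each other column, and each row, has at most $(2\eta+2p)n$. The rows $\Lambda$ of $\m X$ therefore form a $\zeta$-sparse matrix, and the same holds for $\m Z$. Apply Lemma~\ref{lem:syl} to \eqref{eq:c}, once on $\Pi_1$ and once on $\Pi_2$. Since $I_s\subset I_c$ and $J_s\subset J_c$, the two rectangles together use every row and column of $\Lambda$. This proves the claim.

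Now $\tH'$ equals $\tD$ on $\Lambda^2$, and its slices are $3\varepsilon$-sparse. They vanish by Lemma~\ref{lem:sparse}.
\end{proof}

\begin{lemma}\label{lem:row}
W.h.p.\ the following holds for every row $i$ and every $\Lambda$. Let $x_i=0$, let $\m d_j$ be supported in $\Omega_{ij}$, and put
\[
\m h_j=\sum_lx_l\tG_{lj}+\m d_j,\qquad j\in\Lambda .
\]
If $\m Q\m h_j=\m 0$ for all $j$ and $\sum_j\m B'_{:,j}\m h_j^\T=\m 0$, then all $x_l$ and $\m d_j$ vanish. The analogous statement holds for columns.
\end{lemma}
\begin{proof}
The statement does not depend on the labeling of the columns, so we use the original one. Independently at each site, enlarge $\Omega_e$ to a set $\Omega'_e$ of size $\max(|\Omega_e|,L_e)$ by adding uniformly random elements. Here $L_e$ is an independent random level that takes two consecutive integer values. Since $\theta R+2<R$, its law can be chosen so that $\EE|\Omega'_e|=\theta R+2$. Either $L_e\le k$ always or $L_e\ge k$ always. So $\EE(|\Omega'_e|-k)_+$ equals $\varphi(\theta)$ or $\theta R+2-k$. In both cases it is at most $\kappa$.

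Call $(j,r)$ a \emph{slot} of row $i$ if $r\in\Omega'_{ij}\setminus\Omega_{ij}$. Join it to a row $l\ne i$ if $(l,j)\in F_2$. Different rows are independent. So w.h.p., uniformly in $i$ and $l$, there are $(2+o(1))n$ slots, and $(2p+o(1))n$ of them are joined to $l$. Discard the at most $R\eta n$ slots with $j\notin\Lambda$. Each row still has at least $pn$ neighbors. By (F2), any set of at least $pn$ rows has at least $(2-\frac14-R\eta-o(1))n\ge n$ neighbors. Hall's theorem thus matches the rows $l\ne i$ to distinct slots.

Specialize $\tG$ to have entry $1$ at $(l,j,r)$ when $l$ is matched to $(j,r)$, and $0$ elsewhere. The unknowns then become distinct coordinates of the vectors $\m h_j\in\sN\cap\RR^{\Omega'_{ij}}$. It remains to show that these vectors vanish for almost every $\m B'$.

W.h.p., the empirical law of the sets $\Omega'_{ij}$ along every row is within $o(1)$ of their common law. By Lemma~\ref{lem:avg}, every subspace $\sZ\subset\sN$ of dimension $z\ge1$ then satisfies
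\[
\sum_j\dim(\sZ\cap\RR^{\Omega'_{ij}})\le(\sigma+o(1))zn .
\]
So the families $(\m h_j)$ of rank $z$ form a set of dimension at most $R^2+(\sigma+o(1))zn$. Each imposes at least $z(b-\eta n)$ independent linear conditions on $\m B'$. Since $\beta-\eta>\sigma$, an incidence count finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inj}]
\emph{Proof of 1)} Specialize $\tG$ to be generic on $\Omega^\circ$. Fix $\theta^+\in(\theta,\theta^*)$, and let $\mathscr K$ be the kernel of $\Psi$ for the larger support $\Omega(\theta^+)$. By Lemma~\ref{lem:transfer}, $\EE\dim\mathscr K=o(n^2)$.

Condition on $\Omega^\circ$ and $\Omega(\theta^+)$. The sets $\Omega_e$ remain independent. Each equals $\Omega_e^\circ$ with probability at least a constant $c_1>0$, because the other entries of $\Omega(\theta^+)_e$ may all have $\xi_{er}\in(\theta,\theta^+]$. Reveal these sets one at a time, as in the closure argument of \cite[Lemma~3.1]{Peled}. Keep the subspace of $\mathscr K$ on which $\tD_e$ is supported in $\Omega_e$ at all revealed sites. At the end, this subspace is $\ker\Psi$.

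Put $e$ into a set $E$ if, just before $\Omega_e$ is revealed, the current subspace has an element with $\tD_e$ not supported in $\Omega^\circ_e$. At each such site the dimension drops with probability at least $c_1$. Hence $\EE|E|\le\EE\dim\mathscr K/c_1=o(n^2)$, and w.h.p.\ $|E|\le\eta^2n^2/2$. Every element of $\ker\Psi$ has $\tD_e$ supported in $\Omega^\circ_e$ for all $e\notin E$.

After relabeling the columns, let $\Lambda^c$ consist of the indices $i$ for which row $i$ or column $i$ contains more than $\eta n$ sites of $E$. Then $|\Lambda^c|\le\eta n$, and $E\cap\Lambda^2$ is $\eta$-sparse. Let the rows of $\m N_1$ and $\m N_2$ be bases of the left kernels of $\m A_{:,\Lambda^c}$ and $\m B_{:,\Lambda^c}$, chosen as rational functions of these submatrices. Then $\m A'=\m N_1\m A_{:,\Lambda}$ and $\m B'=\m N_2\m B_{:,\Lambda}$ are generic, jointly with $\tG$.

Take $(\m X,\m Z,\tD)\in\ker\Psi$. Each slice $\m H$ of \eqref{eq:H} satisfies $\m A\m H\m B^\T=\m 0$. Multiplying by $\m N_1$ and $\m N_2^\T$ gives $\m A'\m H_{\Lambda,\Lambda}\m B'^\T=\m 0$. By Lemma~\ref{lem:light}, the rows $\Lambda$ of $\m X$ and $\m Z$ vanish, and $\tD$ and $\tH$ vanish on $\Lambda^2$.

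Multiplying only by $\m N_2^\T$ now gives $\m A_{:,\Lambda^c}\m H_{\Lambda^c,\Lambda}\m B'^\T=\m 0$. The matrix $\m A_{:,\Lambda^c}$ is injective, so $\m H_{\Lambda^c,\Lambda}\m B'^\T=\m 0$. For $i\in\Lambda^c$ and $j\in\Lambda$ we have $\tH_{ij}=\sum_lX_{il}\tG_{lj}+\tD_{ij}$. Lemma~\ref{lem:row} shows that $\m X=\m 0$ and that $\tD$ vanishes on $\Lambda^c\times\Lambda$. Likewise $\m Z=\m 0$, and $\tD$ vanishes on $\Lambda\times\Lambda^c$. So $\tH=\tD$ is supported on $\Lambda^c\times\Lambda^c$. It is zero, because $\m A_{:,\Lambda^c}$ and $\m B_{:,\Lambda^c}$ are injective.

\emph{Proof of 2)} Run the same argument with $\m X=\m Z=\m 0$ and $\Omega^\circ=\emptyset$. Take $\theta^+\in(\theta,\theta_0)$, and use Lemma~\ref{lem:block} for $\Psi_0$. Lemma~\ref{lem:sparse} replaces Lemma~\ref{lem:light}. From the proof of Lemma~\ref{lem:row} only the last paragraph is needed, with $\Omega'=\Omega$, and it uses only $\varphi(\theta)\le\kappa$. None of these steps requires a lower bound on $k$.
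\end{proof}

\end{document}
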